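# Robust Principal Component Analysis with Data-Dependent Errors: Exact Recovery of Gaussian Low-Rank Matrices from Shadows and Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex robust PCA is used to remove shadows and saturation from images. These errors are caused by the values they overwrite, whereas existing guarantees for a constant fraction of errors at growing rank place the errors independently of the data. This paper treats the dependent case. The low-rank matrix is a product of two Gaussian $m\times r$ factors, with $r$ between $\mathrm{polylog}(m)$ and $m/\mathrm{polylog}(m)$, and $m\to\infty$. A fixed unknown rule, deterministic or random, decides from the value of each entry whether it is corrupted and in which direction. The error magnitudes are arbitrary. We prove that nuclear norm plus $\ell^1$ minimization, with a weight of order $\sqrt r/m$, is exact under every rule that corrupts less than $\rho^\star\approx23.9\%$ of the entries. The constant is sharp. For deterministic rules, borderline cases aside, we determine the successful weights up to constant factors. One consequence is a reversed phase transition: with the customary weight $m^{-1/2}$, a sufficiently small fixed fraction of shadows defeats the program at low rank and is corrected at high rank. For the same matrices, we also prove exact completion from $mr\,\mathrm{polylog}(m)$ entries under any fixed, unknown selection bias that depends on their values.

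## 1 Introduction

Robust principal component analysis asks for a low-rank matrix $A_0$ given $D=A_0+E_0$, where $E_0$ is sparse but may be very large. Wright, Ganesh, Rao, Peng and Ma [1] and Chandrasekaran, Sanghavi, Parrilo and Willsky [3] proposed the convex program

$$\min_{A,E}\ \|A\|_*+\lambda\|E\|_1\quad\text{subj}\quad A+E=D. \tag{1}$$

For $m\times m$ matrices the usual weight is $\lambda=m^{-1/2}$. With this weight, the program corrects a constant fraction of randomly placed errors in an incoherent matrix [2].

One of the two applications in [1] removes shadows, specularities and saturation from face images. These errors are far from randomly placed. A pixel saturates because it is bright, and an attached shadow appears where a linear illumination model turns negative. The error pattern is then a function of $A_0$, with no randomness of its own. Worst-case theorems apply to such patterns, but at rank $r$ they allow only an $O(1/r)$ fraction of errors [3, 4, 5].

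We study (1) when each error is triggered by the value of its own entry, through an arbitrary fixed rule. The matrix $A_0$ has Gaussian factors, as in the simulations of [1], and its rank lies between $\mathrm{polylog}(m)$ and $m/\mathrm{polylog}(m)$. In this model, independence turns out to be unnecessary:

> With a suitable weight of order $\sqrt r/m$, program (1) exactly corrects every value-dependent rule that affects less than $\rho^\star\approx 23.9\%$ of the entries, with high probability. Above $\rho^\star$, no weight corrects clipping.

The dependence does change the role of the rank. An entrywise polynomial of degree $k$ in $A_0$ has rank of order $r^k$. If such a polynomial imitates the errors well enough, the program absorbs it into the low-rank part, unless $r$ is large enough to make this expensive. We show that, up to constants and borderline cases, this is the only new obstruction for deterministic rules.

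> With $\lambda$ a small constant multiple of $m^{-1/2}$, shadows on $15\%$ of the entries are corrected when $r\ge m^{1/2}$ and are not corrected when $r\le cm^{1/2}$. As the shadow fraction decreases, the exponent steps down through $1/3,1/4,\dots$.

The same construction applies to matrix completion. For example, nuclear norm minimization recovers $A_0$ from its positive entries alone.

**Organization of this paper.** Section 2 states the model and the results and compares them with earlier work. Section 3 develops the construction of dual certificates. Section 4 proves the main theorems. Section 5 computes the thresholds for shadows, and Section 6 lists the remaining questions.

## 2 Problem Setting and Main Results

**Definition 2.1** (Gaussian factor model). *Let $X,Y\in\mathbb R^{m\times r}$ have independent $\mathcal N(0,1)$ entries and rows $x_i,y_j$. Set $A_0=XY^*/\sqrt r$, with entries $a_{ij}$.*

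Throughout, $m\to\infty$ and

$$(\log m)^{C_0}\le r\le m/(\log m)^{C_0}, \tag{2}$$

where $C_0$ is a sufficiently large numerical constant. "With high probability" means with probability tending to one.

**Definition 2.2** (Value-dependent errors). *A **channel** is a measurable map $\sigma:\mathbb R\times[0,1]\to\{-1,0,1\}$ that does not depend on $m$. An error matrix follows the channel if*

$$\operatorname{sign}(E_0)_{ij}=\sigma(a_{ij},\xi_{ij}),$$

*where the $\xi_{ij}$ are uniform on $[0,1]$ and independent of each other and of $X,Y$. The nonzero magnitudes may be chosen in any way.*

Let $a\sim\mathcal N(0,1)$, let $\xi$ be an independent uniform variable, and abbreviate $\sigma=\sigma(a,\xi)$. The *error fraction* is $\rho_s=\mathbb P(\sigma\ne0)$. The Bernoulli model of [1] is a channel that ignores $a$. Two channels that ignore $\xi$ are

$$\text{shadows: }\ \sigma=\mathbf 1\{a<-\tau\},\qquad\text{clipping: }\ \sigma=-\operatorname{sign}(a)\mathbf 1\{|a|>\tau\}.$$

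We say that (1) *succeeds* if $(A_0,E_0)$ is its unique minimizer for every choice of magnitudes. It *fails* if $(A_0,E_0)$ is a minimizer for no choice of magnitudes. The program is not told the channel or the error locations.

The outcome is governed by a functional on polynomials $h$ in one variable:

$$\Phi_\theta(h)=\mathbb E\big[\mathbf 1\{\sigma=0\}\,|h(a)|-\sigma h(a)+\theta\, a\,h(a)\big].$$

**Theorem 2.3** (Criterion for exact recovery). *For each integer $k\ge2$ there is $c_k>0$ with the following property. Fix a channel, assume (2), and put $\theta_m=\sqrt r/(\lambda m)$. The following hold with high probability.*

*(a) Suppose $\theta_m\to\theta<\infty$ and $\Phi_\theta(h)>0$ for every nonzero polynomial of degree less than $k$. Then (1) succeeds, provided*

$$\lambda\le c_k\min\{m^{-1/2},\ r^{k/2}/m\}. \tag{3}$$

*(b) Suppose $\theta_m\to\theta<\infty$ and $\Phi_\theta(h)<0$ for some affine $h$. Then (1) fails.*

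*(c) Suppose $\Phi_0(h)<0$ for some polynomial of degree at most $k$. Then (1) fails for all $\lambda\ge C\min\{m^{-1/2},r^{k/2}/m\}$, where $C$ depends on the channel and $k$.*

*Moreover, (1) always fails for $\lambda<\sqrt r/m$.*

When $\theta>0$, condition (3) holds automatically with $k=2$. Parts (a) and (b) then give a sharp criterion involving only affine functions. Optimizing over channels gives the breakdown point

$$\rho^\star=\mathbb P\big(|a|>\sqrt{2\ln2}\big)\approx0.239.$$

**Theorem 2.4** (Sharp breakdown point). *Assume (2). Let $\rho\in(0,1)$ and define $\tau$ by $\mathbb P(|a|>\tau)=\rho$.*

*If $\rho<\rho^\star$, fix any $0<\theta<\sqrt{2/\pi}\,(1-2e^{-\tau^2/2})$ and set $\lambda=\sqrt r/(\theta m)$. For every channel with $\rho_s\le\rho$, program (1) succeeds with high probability.*

*If $\rho>\rho^\star$, then for clipping at level $\tau$, with high probability (1) fails for all $\lambda>0$.*

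For instance, $\lambda=3\sqrt r/m$ corrects every channel with $\rho_s\le0.1$.

Say that a channel has **order** $k\ge2$ if $\Phi_0$ is positive on all nonzero polynomials of degree less than $k$ and negative on some polynomial of degree $k$.

**Corollary 2.5** (The window of weights). *Assume (2) and fix a channel of order $k$. Up to constant factors at both ends, the weights for which (1) succeeds with high probability are*

$$\frac{\sqrt r}{m}\ \le\ \lambda\ \le\ \min\Big\{\frac1{\sqrt m},\ \frac{r^{k/2}}m\Big\}.$$

*If $\lambda=\kappa m^{-1/2}$ with fixed $0<\kappa\le c_k$, then with high probability (1) succeeds for $r\ge m^{1/k}$ and fails for $r\le cm^{1/k}$. Here $c>0$ depends on $\kappa$ and the channel.*

The reversal also occurs at exactly the weight used in [1, 2].

**Theorem 2.6** (The customary weight). *Assume (2) and let $\lambda=m^{-1/2}$.*

*For every $k\ge2$ there is $\varepsilon_k>0$ such that, for every channel with $\rho_s\le\varepsilon_k$, program (1) succeeds with high probability when $r\ge m^{1/k}$.*

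*Conversely, suppose that $|\mathbb E[\sigma\mid a]|>\mathbb P(\sigma=0\mid a)$ with positive probability, as holds for every deterministic channel with $\rho_s>0$. Then there is $\varepsilon>0$ such that (1) fails with high probability when $r\le m^\varepsilon$.*

Our last result concerns entries that are missing because of their values.

**Theorem 2.7** (Completion under unknown selection bias). *Fix a measurable $g:\mathbb R\to[0,1]$ with $\mathbb Eg(a)>0$. Given $A_0$ from the Gaussian factor model, include each $(i,j)$ in $\Gamma$ independently with probability $p\,g(a_{ij})$. If (2) holds and $r(\log m)^{C_0}/m\le p\le1$, then with high probability $A_0$ is the unique solution of*

$$\min\ \|A\|_*\quad\text{subj}\quad A_{ij}=a_{ij}\quad\forall\,(i,j)\in\Gamma.$$

The function $g$ may vanish outside an arbitrarily short fixed interval. The number of entries required is within a polylogarithmic factor of the number of degrees of freedom.

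**Relationship to existing work.** The constant-fraction results of [1, 2, 5, 6] draw the error support independently of $A_0$. The signs may depend on $A_0$ in [2], but each entry must still be unlikely to be corrupted, whatever its value. The sharp demixing thresholds of [7] assume an independent random rotation between the two components. None of these results covers a deterministic channel.

The number $\rho^\star$ was found by Dwork, McSherry and Talwar [8] as the limit of $\ell^1$ decoding with a *known* Gaussian matrix and arbitrary errors. Theorem 2.4 obtains the same constant for value-dependent errors when both factors are unknown.

For completion from uniform samples [9], optimal rates are now available [10, 11]. Mean-square guarantees are known under value-dependent sampling [12] and under monotone distortions [15]. Teshima et al. [13] give sufficient conditions for exact completion of clipped matrices. Liu et al. [14] study completion from positive entries, including the local geometry of a nonconvex objective. We know of no earlier exact guarantee for an arbitrary selection function $g$.

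The proof adapts the golfing scheme of Gross [16]. That scheme needs a fresh independent set of entries in each round, and a deterministic channel provides none. We use fresh rows and columns instead, together with signed weights that cancel the selection bias. The scales $r^k\asymp m$ are familiar from kernel regression [17]. The one-dimensional duality that we use belongs to the classical Markov moment problem [18].

## 3 Constructing the Dual Certificate

We treat both problems together. Let $\eta_{ij}$ be additional independent Bernoulli$(p)$ variables, with $p=1$ for robust PCA. For completion, take $\sigma=\mathbf 1\{\xi>g(a)\}$. The usable entries are

$$\Gamma=\{(i,j):\sigma(a_{ij},\xi_{ij})=0,\ \eta_{ij}=1\}.$$

Throughout this section we assume $\mathbb P(\sigma=0)>0$ and put

$$\delta=\Big(\frac r{pm}+\frac1r\Big)^{1/4}\le2(\log m)^{-C_0/4}.$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\infty$ the largest absolute entry. Constants $C,c$ may depend on the channel, while $C_k$ depends only on $k$.

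We write $u\lesssim v$, or $u=\tilde O(v)$, if $u\le(\log m)^{b}v$ for large $m$, with a numerical exponent $b$ independent of $C_0$. Only finitely many exponents occur. We may therefore choose $C_0$ so that every factor $\tilde O(\delta)$ below is at most $\delta^{1/2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $e^{-c\log^2m}$. We use the matrix Chernoff and Bernstein inequalities [19] at this level.

Let $U,V$ hold the singular vectors of $A_0$, and let $T=\{UM^*+NV^*:M,N\in\mathbb R^{m\times r}\}$. Write $P_T$ for the orthogonal projection onto $T$, and $P_\Gamma$ for restriction to $\Gamma$. The following criterion is standard [2, 3, 9].

**Lemma 3.1.** *Suppose that $P_\Gamma$ is injective on $T$, that $P_TW=UV^*$, and that $\|P_{T^\perp}W\|<1$. If $W=\lambda\operatorname{sign}(E_0)$ off $\Gamma$ and $|W_{ij}|<\lambda$ on $\Gamma$, then (1) succeeds. If $W$ is supported on $\Gamma$, then $A_0$ is the unique completion of least nuclear norm.*

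*Proof.* The subgradient inequality gives

$$\|A_0+H\|_*-\|A_0\|_*\ge\langle W,H\rangle+(1-\|P_{T^\perp}W\|)\|P_{T^\perp}H\|_*.$$

In the first case we add

$$\lambda\|E_0-H\|_1-\lambda\|E_0\|_1\ge-\langle W,H\rangle+\sum_\Gamma(\lambda-|W_{ij}|)|H_{ij}|.$$

In the second case every feasible $H$ has $P_\Gamma H=0$ and $\langle W,H\rangle=0$. Either way, the objective increases strictly unless $H\in T$ and $P_\Gamma H=0$. ∎

### 3.1 Matching moments

Call $x\in\mathbb R^r$ *typical* if $|\|x\|^2/r-1|\le r^{-1/4}$, and write $\hat x=x/\|x\|$. Standard Gaussian estimates show that w.o.p.

$$\text{all rows are typical},\quad|\langle\hat x_i,\hat x_{i'}\rangle|,\ |\langle\hat y_i,\hat y_{i'}\rangle|\le r^{-1/4}\ \ (i\ne i'),\quad\|X\|,\|Y\|\le2\sqrt m. \tag{4}$$

For a fixed index set $I$, let $X_I$ be $X$ with all other rows set to zero. W.o.p.,

$$\big\|X_I^*X_I-|I|\,\mathrm{Id}\big\|\le C(\sqrt{|I|r}+r), \tag{5}$$

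and likewise for $Y$. In particular, all singular values of $X$ and $Y$ are $(1+o(1))\sqrt m$.

Write $\mathbb E_{s,t}$ for expectation over $(a_{ij},\xi_{ij})$ given typical lengths $\|x_i\|=s$ and $\|y_j\|=t$. The conditional density of $a_{ij}$ is proportional to $(1-ra^2/(st)^2)_+^{(r-3)/2}$. It tends to the standard normal density and is bounded by $Ce^{-a^2/4}$. Hence

$$\mathbb E_{s,t}F\to\mathbb EF\quad\text{uniformly in typical }s,t \tag{6}$$

for every fixed measurable $F(a,\xi)$ of polynomial growth in $a$.

Choose $M_0$ so that $\psi=\mathbf 1\{\sigma=0,\ |a|\le M_0\}$ has positive mean. For fixed $d$, the Gram matrix $(\mathbb E_{s,t}[\psi a^{l+l'}])_{0\le l,l'<d}$ converges uniformly to a positive definite matrix. Inverting it gives the following fact.

**(M)** *Any $d$ prescribed numbers are the moments $\mathbb E_{s,t}[\psi Q(a)a^l]$, $0\le l<d$, for some polynomial $Q$ of degree less than $d$. The function $\psi Q$ is bounded by a constant times the largest absolute prescribed number.*

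Use (M) to choose $Q=Q_{s,t}$ with $\mathbb E_{s,t}[(\psi Q-1)a^l]=0$ for $l<18$. Define the signed weights

$$q_{ij}=p^{-1}\eta_{ij}\,\psi(a_{ij},\xi_{ij})\,Q_{\|x_i\|,\|y_j\|}(a_{ij}).$$

If $x_i$ or $y_j$ is atypical, set $q_{ij}=1$ instead. On the event (4), $q$ is supported on $\Gamma$. In all cases,

$$|q_{ij}|\le1+C\eta_{ij}/p,\qquad\mathbb E[q_{ij}\,y_jy_j^*\mid x_i]=\mathrm{Id}. \tag{7}$$

The second identity holds because the conditional mean of $y_jy_j^*$ given $x_i,\|y_j\|,a_{ij}$ is a quadratic polynomial in $a_{ij}$. The same statements hold with rows and columns exchanged.

### 3.2 Entrywise functions of the low-rank matrix

We recall some facts about spherical harmonics [22]. Let $n_l\asymp_l r^l$ be the dimension of the harmonics of degree $l$, and let $\Psi_l(\hat x)\in\mathbb R^{n_l}$ list an orthonormal basis. Then

$$\langle\Psi_l(\hat x),\Psi_l(\hat y)\rangle=n_lP_l(\langle\hat x,\hat y\rangle),\qquad P_l(u)=\mathbb E\big(u+\mathrm i\sqrt{1-u^2}\,\zeta\big)^l,$$

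where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. For uniform $\hat y$, the polynomials $G_l=\sqrt{n_l}P_l$ satisfy

$$\mathbb E\,G_l(\langle\hat x,\hat y\rangle)\,G_{l'}(\langle\hat x',\hat y\rangle)=\mathbf 1\{l=l'\}\,P_l(\langle\hat x,\hat x'\rangle). \tag{8}$$

By hypercontractivity [20], the $L^6$ norm of a harmonic of degree $l$ is at most $5^{l/2}$ times its $L^2$ norm.

**Lemma 3.2** (Decorrelation). *Let $\hat y$ be uniform on the sphere. Let $f=f(\langle\hat x,\hat y\rangle)$ be orthogonal to all polynomials in $\langle\hat x,\hat y\rangle$ of degree less than $d$. If $\mathcal V$ is a subspace with $\dim\mathcal V\le3$ and $\|P_{\mathcal V}\hat x\|^2\le4r^{-1/2}$, then*

$$\big\|\mathbb E[f\mid P_{\mathcal V}\hat y]\big\|_{L^2}\le C_d\,r^{-d/4}\|f\|_{L^2}.$$

*Proof.* Write $f=\sum_{l\ge d}f_lG_l$. The conditional expectation averages $f$ over a uniform orthogonal map $O$ that fixes $\mathcal V$ pointwise. By (8), its squared norm is $\mathbb E\sum_lf_l^2P_l(u)$, where $u=\langle\hat x,O\hat x\rangle$. For $l\ge d$,

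$$|P_l(u)|\le\mathbb E_\zeta\big(u^2+(1-u^2)\zeta^2\big)^{l/2}\le\mathbb E_\zeta(u^2+\zeta^2)^{d/2}.$$

Also $|u|\le4r^{-1/2}+|\zeta'|$, where $\zeta'$ is a coordinate of a uniform unit vector in $\mathcal V^\perp$. The right side therefore has mean at most $C_dr^{-d/2}$. ∎

We also need a special case of Tikhomirov's theorem [21]. Let $v_1,\dots,v_{2N}\in\mathbb R^N$ be i.i.d., centered and isotropic, with $\mathbb E\langle z,v_1\rangle^4\le L$ for all unit $z$. Then, with probability at least $1-1/N$,

$$\Big\|\sum_jv_jv_j^*\Big\|\le C_L\big(N+\max_j\|v_j\|^2\big).$$

We use the following consequence.

**(T)** *Let a matrix with both dimensions at most $N$ have i.i.d. centered columns $v$. Suppose $\|\langle z,v\rangle\|_{L^4}\le\nu$ for all unit $z$, and $\mathbb P(\|v\|>\nu\sqrt N)\le N^{-2}$. Then its norm is at most a numerical constant times $\nu\sqrt N$, with probability $1-O(1/N)$.*

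To deduce (T), embed the columns in $\mathbb R^N$, draw $2N$ of them, and add independent Gaussian vectors of covariance $\nu^2\mathrm{Id}-\operatorname{Cov}v$. Apply the theorem, then subtract the Gaussian matrix, whose norm is $O(\nu\sqrt N)$.

**Lemma 3.3** (Operator norm). *Let $f_{ij}=f(\|x_i\|,\|y_j\|,a_{ij},\xi_{ij})$, where $f$ may depend on $m$ and vanishes unless both lengths are typical. Suppose that, for fixed $k\ge1$ and $\beta>0$,*

$$|f|\le C(1+|a|),\qquad\mathbb E_{s,t}f^6\le\beta^6,\qquad\mathbb E_{s,t}[fa^l]=0\quad(0\le l<k).$$

*Then with high probability $\|(f_{ij})\|\le C_k\beta\,(\sqrt m+mr^{-k/2})$.*

*Proof.* Apply (T) to the vectors $\Psi_l(\hat x_i)$, which have norm $\sqrt{n_l}$. With high probability,

$$\big\|\big(P_l(\langle\hat x_i,\hat x_{i'}\rangle)\big)_{i,i'}\big\|\le C_k(1+mr^{-k})\qquad(k\le l<8k). \tag{9}$$

Given $y_j$, the entries of column $j$ are independent and uniformly sub-Gaussian. Its norm thus exceeds $2\beta\sqrt m$ with exponentially small probability. By Markov's inequality, with high probability over $X$, the conditional probability of this event given $X$ is at most $m^{-2}$.

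Fix such an $X$ that also satisfies (9) and its part of (4). The columns are now i.i.d. and centered. By (T), it suffices to prove, for one column $(f_i)$ and every unit $z$, that

$$\Big\|\sum_iz_if_i\Big\|_{L^4}\le C_k\beta(1+mr^{-k})^{1/2}. \tag{10}$$

Condition also on a typical length $\|y\|$ and expand

$$f_i=\sum_{k\le l<8k}c_{il}G_l(\langle\hat x_i,\hat y\rangle)+e_i,$$

where $e_i$ is orthogonal to polynomials of degree less than $8k$. Then $|c_{il}|\le\beta$ and $\|e_i\|_{L^6}\le C_k\beta$. Each degree $l$ contributes at most the right side of (10), by (8), (9) and hypercontractivity.

Now expand $\mathbb E(\sum_iz_ie_i)^4$. The terms in which every index is repeated total at most $C_k\beta^4$. If an index $i$ occurs exactly once, average $e_i$ over its variable $\xi$ and apply Lemma 3.2, with $\mathcal V$ spanned by the other $\hat x_{i'}$ in the term. The hypothesis on $\mathcal V$ follows from (4). By Cauchy–Schwarz and Hölder, the product of the four $e$'s has mean at most $C_k\beta^4r^{-2k}$ in absolute value. Since $\|z\|_1^4\le m^2$, these terms total at most $C_k\beta^4m^2r^{-2k}$. Integrating over $\|y\|$ proves (10). ∎

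### 3.3 Correction on fresh rows and columns

For $R\in\mathbb R^{m\times r}$ with rows $R_i$, and for $Z\in\mathbb R^{m\times m}$, define

$$|R|=\max\Big\{\frac{\|R\|}{\sqrt m},\ \max_i\frac{\|R_i\|}{\sqrt r}\Big\},\qquad[Z]=\max\{|ZY|,\ |Z^*X|\}.$$

By (5), $\|P_TZ\|_F\le4\sqrt r\,[Z]$.

For fixed index sets $I,J$, let $\mathcal F_{I,J}$ be generated by $x_i,y_j,\xi_{ij},\eta_{ij}$ with $i\in I$ and $j\in J$. Call $Z$ *local to* $(I,J)$ if it is supported on $I\times J$ and is $\mathcal F_{I,J}$-measurable. Whenever we condition on $\mathcal F_{I,J}$, we assume that the exposed rows of $X$ and $Y$ satisfy (4).

**Lemma 3.4.** *Let $R$ be $\mathcal F_{I,J}$-measurable and supported on the rows $I$. For $j\notin J$, let $N_j\in\mathbb R^m$ have entries $(q_{ij}-1)\langle R_i,y_j\rangle$. Conditionally on $\mathcal F_{I,J}$,*

$$\|\mathbb EN_jN_j^*\|\le C\delta^4m|R|^2,$$

*and w.o.p. the matrix with columns $N_j$ has norm $\tilde O(\delta^2m|R|)$.*

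*Proof.* By (7), the diagonal entries of $\mathbb EN_jN_j^*$ are at most $Cr|R|^2/p$.

For $i\ne i'$ in $I$, condition on a typical $\|y_j\|$. Split vectors into their parts in the span of $x_i,x_{i'}$ and orthogonal to it. Given $y_j^\parallel$, the mean of $\langle R_i,y_j\rangle\langle R_{i'},y_j\rangle$ is

$$\langle R_i,y_j^\parallel\rangle\langle R_{i'},y_j^\parallel\rangle+\langle R_i^\perp,R_{i'}^\perp\rangle\frac{\|y_j\|^2-\|y_j^\parallel\|^2}{r-2}.$$

By (4), this is a quadratic polynomial in $(a_{ij},a_{i'j})$ with coefficients $O(r|R|^2)$. Let $\bar q_{ij}$ be the average of $q_{ij}$ over $\xi_{ij},\eta_{ij}$. For $l\le2$, the function $(\bar q_{ij}-1)a_{ij}^l$ has bounded $L^2$ norm and is orthogonal to polynomials of degree less than 16. Lemma 3.2 therefore bounds the off-diagonal entries by $Cr^{-3}|R|^2$. Summing absolute values along a row proves the first claim.

W.o.p., $|\langle R_i,y_j\rangle|\lesssim\sqrt r|R|$ and $\sum_i\eta_{ij}\le2pm$ for all $i$ and all $j\notin J$. Thus

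$$\|N_j\|^2\lesssim rm|R|^2/p\le\delta^4m^2|R|^2.$$

The columns are conditionally independent. The matrix Chernoff inequality, applied to the columns truncated at this norm, gives the second claim. ∎

The next lemma moves a local matrix onto $\Gamma$ while almost preserving its component in $T$.

**Lemma 3.5.** *Let $Z$ be local to $(I,J)$, where $|I|,|J|\le3m/4$. W.o.p. there is a matrix $B$ supported on $\Gamma$ with*

$$\|B\|\le200\|Z\|+\tilde O(\delta)[Z],\qquad\|B\|_\infty\lesssim\frac{\sqrt r}{pm}[Z],\qquad\|P_T(Z-B)\|_F\le m^{-20}[Z].$$

*Proof.* **One step.** Put $R=ZY$ and $S=Z^*X$. Both are $\mathcal F_{I,J}$-measurable, and we condition on $\mathcal F_{I,J}$. Take a fixed set $J'$ of $n$ columns outside $J$, with $m/n\lesssim1$.

For $j\in J'$, let $\chi_j$ be the indicator that $y_j$ is typical and $\|X^*N_j\|\le\delta m\sqrt r\,|R|$. Lemma 3.4 gives

$$\mathbb E\|X^*N_j\|^2\le C\delta^4m^2r|R|^2.$$

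Setting one $\eta_{ij}$ equal to 1 changes $X^*N_j$ by a vector of mean square at most $Cr^2|R|^2/p^2\le C\delta^8m^2|R|^2$. By Markov's inequality,

$$\mathbb P(\chi_j=0)\le C\delta^2,\qquad\mathbb P(\chi_j=0\mid\eta_{ij}=1)\le C\delta^2. \tag{11}$$

Define a matrix supported on $I\times J'$ by

$$B'_{ij}=n^{-1}\chi_j\,q_{ij}\langle R_i,y_j\rangle.$$

On (4) it is supported on $\Gamma$. The matrix $Z-B'$ is local to $(I,J\cup J')$. Let $\tilde Y$ have rows $\chi_jy_j$ and let $\tilde N$ have columns $\chi_jN_j$, for $j\in J'$, with zeros elsewhere. Then $B'=(R\tilde Y^*+\tilde N)/n$. Gaussian tails, (5) and Lemma 3.4 give, w.o.p.,

$$\|B'\|_\infty\lesssim\frac{\sqrt r}{pm}|R|,\qquad\|B'\|\le\frac{2\|R\|}{\sqrt n}+\tilde O(\delta^2)|R|. \tag{12}$$

We claim that the new residuals $R'=(Z-B')Y$ and $S'=(Z-B')^*X$ satisfy, w.o.p.,

$$|R'|\lesssim\delta|R|,\qquad|S'|\lesssim|S|+\delta|R|. \tag{13}$$

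For the first bound, set

$$K=\frac1n\sum_{j\in J'}\chi_jy_jy_j^*,\qquad K_i=\frac1n\sum_{j\in J'}\chi_jq_{ij}y_jy_j^*\quad(i\in I).$$

For unit $z$, (7), (11) and Cauchy–Schwarz give $\mathbb E[(1-\chi_j)|q_{ij}|\langle z,y_j\rangle^2]\le C\delta$. Hence $\|\mathbb EK_i-\mathrm{Id}\|\le C\delta$. The summands $\chi_jq_{ij}y_jy_j^*$ are independent. Their norms, and the norms of their second moments, are at most $Cr/p$. Matrix Bernstein yields $\|K_i-\mathrm{Id}\|\lesssim\delta$, and the same argument applies to $K$. Now

$$R'_i=(\mathrm{Id}-K_i)R_i,\qquad R'=R(\mathrm{Id}-K)-\tilde NY/n.$$

The first identity bounds the rows of $R'$ and the second bounds its operator norm, as required.

For the second bound, put $M=R^*X=Y^*S$. This matrix is $\mathcal F_{I,J}$-measurable and has $\|M\|\le2m|S|$. We have

$$S'=S-\tilde YM/n-\tilde N^*X/n.$$

W.o.p., $\|\tilde Y\|\le2\sqrt n$ and $\|M^*y_j\|\lesssim\|M\|_F\le2m\sqrt r|S|$ for all $j\in J'$. Thus $|\tilde YM/n|\lesssim|S|$. Also $|\tilde N^*X/n|\lesssim\delta|R|$: the definition of $\chi_j$ controls its rows, and Lemma 3.4 controls its operator norm. This proves (13).

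**Iteration.** A *round* consists of this step followed by the transposed step on $n$ fresh rows. By (13) and its transpose, one round multiplies $[Z]$ by at most $\tilde O(\delta)\le\delta^{1/2}$.

Perform $\lceil\log m\rceil$ rounds, using $n=\lfloor m/(8t^2)\rfloor$ in round $t$. This uses fewer than $m/4$ fresh rows and fewer than $m/4$ fresh columns. Let $B$ be the sum of all corrections. Since $\delta\to0$, the total contraction is smaller than any fixed power of $1/m$. This proves the bound on $P_T(Z-B)$. Summing (12) proves the bound on $\|B\|_\infty$.

In each of the two steps of round one, (12) bounds the correction by 12 times the operator norm of the current matrix, plus $\tilde O(\delta^2)[Z]$. Together these two corrections have norm at most $(12+12\cdot13)\|Z\|+\tilde O(\delta^2)[Z]$. The later corrections total $\tilde O(\delta)[Z]$. ∎

The target $UV^*$ depends on every row of $X$ and $Y$, so it is not local. We handle it by expanding it into local pieces.

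**Proposition 3.6** (Exact correction). *Suppose each entry $Z_{ij}$ is a function of $x_i,y_j,\xi_{ij},\eta_{ij}$. Split the rows and columns into halves, giving $Z=Z^{(1)}+\dots+Z^{(4)}$, and set $b=\delta^2+\sum_l[Z^{(l)}]$. W.o.p., $P_\Gamma$ is injective on $T$ and there is $B$ supported on $\Gamma$ with*

$$P_T(XY^*/m+Z+B)=UV^*,$$

$$\|B\|\le800\|Z\|+\tilde O(\delta b+\delta^2),\qquad\|B\|_\infty\lesssim\frac{\sqrt r}{pm}\,b.$$

*Proof.* First apply Lemma 3.5 to each matrix with a single nonzero entry, equal to one. Such a matrix has $[\,\cdot\,]\le2$, so its correction has Frobenius norm at most $m$. For every $H\in T$ it follows that

$$|H_{ij}|\le m\|P_\Gamma H\|_F+2m^{-20}\|H\|_F.$$

Hence $\|H\|_F\le2m^2\|P_\Gamma H\|_F$, which proves injectivity. By duality, every $H\in T$ is the projection of a matrix supported on $\Gamma$ with Frobenius norm at most $2m^2\|H\|_F$.

Next put $\Delta=(Y^*Y/m)(X^*X/m)-\mathrm{Id}$ and $L=XY^*/m$. We have $L(L^*L-\mathrm{Id})^d=X\Delta^dY^*/m$, and the nonzero singular values of $L$ tend to one. The binomial series gives

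$$UV^*-\frac{XY^*}m=\sum_{d\ge1}\binom{-1/2}{d}\frac{X\Delta^dY^*}m. \tag{14}$$

Let $\ell=\lceil\log m\rceil$. Since $\|\Delta\|\le C\delta^2$, the terms with $d>\ell$ total at most $m^{-20}$ in Frobenius norm.

Partition the row indices, and also the column indices, into $8\ell$ nearly equal groups. Expand $X^*X/m-\mathrm{Id}$ and $Y^*Y/m-\mathrm{Id}$ as sums of centered contributions from the groups. By (5), $\Delta$ is a sum of $O(\ell^2)$ matrices of norm $O(\delta^2)$. Each involves at most one row group and one column group.

Expand the powers of $\Delta$ in (14), and split the outer factors $X,Y$ by groups. The first $\ell$ terms become a sum of $e^{O(\ell\log\ell)}$ pieces of the form $X_I\Theta Y_J^*/m$. Each piece is local to at most $\ell+1$ row groups and $\ell+1$ column groups, so Lemma 3.5 applies. Both its operator norm and its value of $[\,\cdot\,]$ are at most $8\|\Theta\|$. Summed over all pieces,

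$$\sum\|\Theta\|\le C\ell^2\sum_{d\ge1}(C\ell^2\delta^2)^d\lesssim\delta^2.$$

Apply Lemma 3.5 to all these pieces and to the four matrices $-Z^{(l)}$. A union bound is valid because $\ell\log\ell=o(\log^2m)$. The sum of the corrections satisfies the stated norm bounds. It satisfies the required equation up to an element of $T$ of Frobenius norm $\tilde O(m^{-20}(1+b))$. The first paragraph removes this remainder without affecting the bounds. ∎

## 4 Proofs of the Main Results

**Proof of Theorem 2.3(a).** The sum $\Phi_\theta(1)+\Phi_\theta(-1)$ equals $2\,\mathbb P(\sigma=0)$, so this probability is positive. By compactness, there is $\gamma\in(0,1/2)$ such that

$$\theta\,\mathbb E[ah(a)]\le\mathbb E\big[\sigma h(a)+(1-2\gamma)\mathbf 1\{\sigma=0\}|h(a)|\big]\qquad(\deg h<k).$$

Consider the functions $w(a,\xi)$ that equal $\sigma$ where $\sigma\ne0$ and satisfy $|w|\le1-2\gamma$ elsewhere. The functionals $h\mapsto\mathbb E[wh]$ that they induce form a compact convex set. Its support function is the right side above. Therefore one such $w$ satisfies

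$$\mathbb E[(w-\theta a)a^l]=0\qquad(0\le l<k). \tag{15}$$

In particular $\theta=\mathbb E[wa]\le1$, and so $\|w-\theta a\|_{L^6}<3$.

By (6) and (M), we can add a uniformly $o(1)$ function, supported on $\{\sigma=0\}$, to make (15) hold exactly under $\mathbb E_{s,t}$ with $\theta_m$ in place of $\theta$. Call the result $w_{s,t}$. For large $m$, it has absolute value at most $1-\gamma$ on $\{\sigma=0\}$.

Set $f=w_{s,t}-\theta_ma$ for typical lengths, and $f=0$ otherwise. Let $Z=\lambda(f_{ij})$. For any fixed $\beta>\|w-\theta a\|_{L^6}$, Lemma 3.3 gives

$$\|Z\|\le C_k\beta\lambda(\sqrt m+mr^{-k/2}). \tag{16}$$

Take $\beta=3$ and choose $c_k$ so that (3) implies $\|Z\|\le10^{-3}$.

Given $x_i$, the vectors $f_{ij}y_j$ are independent and have sub-Gaussian lengths of order $\sqrt r$. They are centered, because the conditional mean of $y_j$ given $\|y_j\|,a_{ij}$ is linear in $a_{ij}$. Their sum over either half of the columns therefore has norm $\tilde O(\sqrt{mr})$ w.o.p. The transposed statement also holds. In Proposition 3.6 we thus have

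$$b\lesssim\delta^2+\lambda(\sqrt m+mr^{-k/2})\lesssim1.$$

Let $W=XY^*/m+Z+B$, with $B$ from that proposition. Then $P_TW=UV^*$. Since $XY^*\in T$,

$$\|P_{T^\perp}W\|\le801\|Z\|+o(1)<1.$$

On (4), the entries of $W-B$ are $\lambda w_{\|x_i\|,\|y_j\|}(a_{ij},\xi_{ij})$. Since $k\ge2$,

$$\|B\|_\infty/\lambda\lesssim\theta_m\delta^2+\sqrt{r/m}+r^{(1-k)/2}\lesssim\delta^2.$$

So $|W_{ij}|<\lambda$ on $\Gamma$, while $W=\lambda\operatorname{sign}(E_0)$ off $\Gamma$. Lemma 3.1 completes the proof. ∎

**Proof of the failure statements in Theorem 2.3.** It suffices to find $H$ for which the objective has a negative right derivative along $(A_0+tH,E_0-tH)$. The derivative of $\|E_0-tH\|_1$ is

$$\|P_\Gamma H\|_1-\langle\operatorname{sign}(E_0),H\rangle, \tag{17}$$

which does not depend on the magnitudes.

Take $H_{ij}=h(a_{ij})$ for a fixed polynomial $h$. Entries sharing neither a row nor a column are independent, and each moment of $a_{ij}$ is bounded uniformly in $r$. By (6) and Chebyshev's inequality, with high probability (17) equals $m^2(\Phi_0(h)+o(1))$ and $\|H\|_F=O(m)$.

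For (b), write $h(a)=h_0+h_1a$. Since $\|A_0\|_*=(1+o(1))m\sqrt r$, the nuclear norm has derivative at most

$$h_1\|A_0\|_*+|h_0|m=m\sqrt r\,(h_1+o(1)).$$

The total derivative is at most $\lambda m^2(\Phi_\theta(h)+o(1))<0$.

For (c), $H$ has rank at most $1+r+\dots+r^k\le2r^k$. Thus $\|H\|_*=O(mr^{k/2})$, and the derivative is negative for $\lambda\ge Cr^{k/2}/m$. Also $\rho_s>0$ in this case. The direction $H=\operatorname{sign}(E_0)$ has derivative at most $m^{3/2}-\lambda m^2(\rho_s-o(1))$, which is negative for $\lambda\ge Cm^{-1/2}$.

Finally, $H=-UV^*$ has derivative at most $-r+\lambda m\sqrt r$, which is negative for $\lambda<\sqrt r/m$. ∎

**Proof of Theorem 2.4.** We first show that every affine $h$ and every event $\Omega$ of probability at most $\rho$ satisfy

$$\mathbb E[\,|h(a)|\mathbf 1_\Omega]\le e^{-\tau^2/2}\,\mathbb E|h(a)|. \tag{18}$$

By scaling and continuity it suffices to take $h=a+\mu$. Put $F=|a+\mu|$ and $G=s|a|$, with $s$ chosen so that their means agree. On $(0,\infty)$, the logarithm of the ratio of their densities is $\log\cosh(\mu x)$ plus an affine function of $x^2$. It is concave in $x^2$. So the density of $F$ exceeds that of $G$ exactly on an interval.

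Unless the densities coincide, equality of masses and means forces both endpoints of this interval to lie in $(0,\infty)$. Given a convex function $\varphi$, subtract the affine function that agrees with it at these endpoints. The difference is nonpositive on the interval and nonnegative outside it. Hence $\mathbb E\varphi(F)\le\mathbb E\varphi(G)$. In particular,

$$\mathbb E[F\mathbf 1_\Omega]\le s\tau\rho+\mathbb E(F-s\tau)_+\le s\tau\rho+\mathbb E(G-s\tau)_+=e^{-\tau^2/2}\,\mathbb EG.$$

This proves (18).

For affine $h$ we also have $|\mathbb E[ah(a)]|\le\sqrt{\pi/2}\,\mathbb E|h(a)|$. Taking $\Omega=\{\sigma\ne0\}$ gives

$$\Phi_\theta(h)\ge\big(1-2e^{-\tau^2/2}-\theta\sqrt{\pi/2}\big)\,\mathbb E|h(a)|.$$

Theorem 2.3(a), with $k=2$, proves the first claim.

For clipping with $\rho>\rho^\star$, we have $\Phi_0(-a)=\sqrt{2/\pi}\,(1-2e^{-\tau^2/2})<0$. With high probability the direction $H=-A_0$ decreases both norms in (1), whatever the weight. ∎

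**Proof of Corollary 2.5.** By compactness, $\Phi_\theta$ is positive on nonzero polynomials of degree less than $k$ for all $\theta$ in some interval $[0,\theta_0]$ with $\theta_0>0$. If $\lambda\ge\sqrt r/(\theta_0m)$ and (3) holds, apply Theorem 2.3(a) along subsequences on which $\theta_m$ converges. The failure statements of Theorem 2.3 give the matching bounds. Substituting $\lambda=\kappa m^{-1/2}$ gives the last assertion. ∎

**Proof of Theorem 2.6.** Here $\theta=0$. Put

$$w=\sigma+\mathbf 1\{\sigma=0,\ |a|\le1\}\,Q(a),$$

where $Q$ has degree less than $k$ and is chosen to satisfy (15). For small $\rho_s$, the Gram matrix of this linear system has inverse bounded by $C_k$. Its right side is bounded by $C_k\sqrt{\rho_s}$. So $|w|\le1/2$ on $\{\sigma=0\}$, and $\|w\|_{L^6}\le C_k\rho_s^{1/6}$.

When $r\ge m^{1/k}$, (16) gives $\|Z\|\le2C_k\beta$. Taking $\varepsilon_k$ small allows a choice of $\beta$ that makes this at most $10^{-3}$. The rest of the proof of Theorem 2.3(a) is unchanged.

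For the converse, let $h_0$ equal the sign of $\mathbb E[\sigma\mid a]$ where $|\mathbb E[\sigma\mid a]|>\mathbb P(\sigma=0\mid a)$, and zero elsewhere. The functional $\Phi_0$ is continuous on Gaussian $L^1$, and $\Phi_0(h_0)<0$. Polynomials are dense in this space, so $\Phi_0$ is negative on some polynomial. Theorem 2.3(c) applies. ∎

**Proof of Theorem 2.7.** Take $Z_{ij}=(q_{ij}-1)\langle x_i,y_j\rangle/m$. Lemma 3.4, with $R=X$, $I=\{1,\dots,m\}$ and $J=\emptyset$, gives $\|Z\|\lesssim\delta^2$.

Each nonzero row of $Z^{(l)}Y$ has the form $m^{-1}\sum_j(q_{ij}-1)y_jy_j^*x_i$, where $j$ ranges over half of the columns. By (7) and matrix Bernstein, its norm is $\tilde O(\delta^2\sqrt r)$. The transposed bound also holds, so $b\lesssim\delta^2$.

Proposition 3.6 gives $W=XY^*/m+Z+B$ with $P_TW=UV^*$ and $\|P_{T^\perp}W\|=o(1)$. Its entries are $q_{ij}\langle x_i,y_j\rangle/m+B_{ij}$, so it is supported on $\Gamma$. Apply Lemma 3.1. ∎

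## 5 The Phase Diagram for Shadows

For shadows, the order can be computed exactly. Let $Q_k$ be a monic polynomial of degree $k+1$ that minimizes $\mathbb E|Q_k(a)|$. Let $\rho_k$ be the Gaussian mass to the left of its smallest zero.

**Proposition 5.1.** *The numbers $\rho_k$ decrease strictly to zero, with*

$$\rho_1=\tfrac14,\qquad\rho_2=\mathbb P\big(a>\sqrt{2\ln2}\big)\approx0.1195.$$

*For $k\ge2$, shadows with $\rho_k<\rho_s<\rho_{k-1}$ have order $k$. If $\rho_s>1/4$ and (2) holds, then with high probability (1) fails for all $\lambda>0$.*

*Proof.* Minimality implies that $\operatorname{sign}Q_k$ is orthogonal to all polynomials of degree at most $k$. It must therefore change sign $k+1$ times, at points $t_0<\dots<t_k$. Let $w_k=\pm\operatorname{sign}Q_k$, with the sign chosen so that $w_k=1$ on $(-\infty,t_0)$. For $\deg h\le k$, adding $\mathbb E[w_kh]=0$ gives

$$\Phi_0(h)=\mathbb E\big[\mathbf 1\{a>-\tau\}(|h|+w_kh)\big]+\mathbb E\big[\mathbf 1\{a<-\tau\}(w_k-1)h\big].$$

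If $-\tau<t_0$, the second term vanishes. The first is positive unless $h$ vanishes at all $k+1$ sign changes, which forces $h=0$.

If $-\tau>t_0$, choose $h_k=\pm\prod_{j=1}^k(a-t_j)$ with $w_kh_k=-|h_k|$ on $(t_0,\infty)$. For $h=h_k$, the first term vanishes and the second is negative. This identifies $\rho_k$ as the threshold for degree $k$, and shows that $\rho_k\le\rho_{k-1}$.

If equality held, $w_k$ and $w_{k-1}$ would share their first sign change $t_0$. We would then have

$$0=\mathbb E[(w_k-w_{k-1})h_{k-1}]=\mathbb E\big[\mathbf 1\{a>t_0\}(w_kh_{k-1}+|h_{k-1}|)\big].$$

This forces $w_k=w_{k-1}$ almost everywhere, although they have different numbers of sign changes. So the sequence decreases strictly. It tends to zero by the density argument in the proof of Theorem 2.6.

The threshold calculation applies to any sign function with $k+1$ sign changes that is orthogonal to polynomials of degree at most $k$. For $k=1$, place the changes at the two quartiles. For $k=2$, place them at $0$ and $\pm\sqrt{2\ln2}$. This gives the stated values.

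Finally, if $\rho_s>1/4$, then $h(a)=t_1-a$ has $\Phi_0(h)<0$, where $t_1$ is the upper quartile. Its slope is negative. By the proof of Theorem 2.3(b), the corresponding direction decreases both norms in (1). ∎

Thus, under (2), the limiting shadow fraction that a tuned weight can correct is exactly one quarter. For $\lambda=\kappa m^{-1/2}$ with $\kappa\le c_k$, and for $\rho_k<\rho_s<\rho_{k-1}$, recovery begins at rank of order $m^{1/k}$.

## 6 Discussion and Future Work

In the Gaussian factor model, convex robust PCA can correct a constant fraction of errors that are completely determined by the data. The weight matters much more than it does for independent errors. The customary choice can fail because the rank is too small, while a weight of order $\sqrt r/m$ works throughout (2) whenever $\rho_s<\rho^\star$.

Several cases are not settled here. Our results are asymptotic, and they exclude both ranks proportional to $m$ and the bounded ranks of physical illumination models. The proof uses the rotational symmetry of the Gaussian factors, so it does not cover arbitrary singular values. We locate the upper end of the window of weights only up to a constant, and we do not treat borderline channels or dense noise. Finally, cast shadows and occlusions depend on more than the value of a single entry. It would be valuable to find the analogue of $\Phi_\theta$ for errors that are general functions of the row and column factors.
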